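\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Han}{\mathfrak{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{u_{\mathbf{d}}}
\newcommand{\yd}{y_{\mathbf{d}}}
\DeclareMathOperator{\Null}{Null}

\title{\LARGE \bf A short stability proof for data-driven input
reconstruction\\ in stabilizable linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem
of Shi, Lian and Jones for their closed-loop unknown input estimator
(UIE). As in their work, the data are noise-free and persistently
exciting, the past horizon is at least the lag of the system, and the
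data matrices satisfy a null space condition. Under these conditions,
the estimate converges to the true input whenever the state matrix of
the UIE is Schur. The proof does not use Willems' fundamental lemma. It
shows that the one-step residual of the UIE is fixed by finitely many
initial samples, so that one may assume that the system is afterwards
driven to rest. The same argument weakens controllability to
stabilizability, a setting in which the conclusion of the fundamental
lemma can be false.
\end{abstract}

\section{INTRODUCTION}
The inputs of a process often have to be inferred from its outputs,
because measuring them is costly or intrusive. One example is the
occupancy of a building, which can be inferred from the indoor carbon
dioxide level~\cite{shi}. When a model is known, this problem is
classical and is closely tied to unknown input
observers~\cite{hou,valcher}.

Without a model, an estimator can be built from a recorded experiment.
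Turan and Ferrari-Trecate~\cite{turan} construct observers from records
that include the state. Shi, Lian and Jones~\cite{shi} need only
input/output (I/O) records. Their main result, \cite[Theorem~1]{shi},
reduces the stability of a closed-loop unknown input estimator (cl-UIE)
to the Schur stability of one matrix computed from the data. More
recently, Breukelman et al.~\cite{breukelman} characterized the
convergence of a related estimator by the invariant zeros of the system.

These analyses must show that an identity fitted to the record remains
valid online, and they rely on Willems' fundamental lemma~\cite{willems}
for this step. The proof in~\cite{shi} combines that lemma with a
uniqueness lemma for the input and with the output prediction result
of~\cite{markovsky}. The simplest general proofs of the fundamental lemma
that we know first show that a joint state/input data matrix has full row
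rank, and then pass from states to outputs. Van Waarde et
al.~\cite{waarde} obtain the rank from shifted left kernel vectors, a
dimension count, the Cayley--Hamilton theorem, two back-substitutions and
the Kalman rank test. Berberich et al.~\cite{berberich}, building on
Green and Moore~\cite{green}, obtain it from a structured matrix of
Markov parameters and an output reachability test.

This work proves the theorem of~\cite{shi} without that rank statement.
By superposition, the one-step residual of the estimator obeys a
recurrence in which the input does not appear. The input may therefore be
changed after finitely many steps to one that brings the system to rest,
and so the residual tends to zero. Beyond elementary algebra and limits,
we use only the Cayley--Hamilton theorem and the summability of the
powers of a Schur matrix. The argument needs stabilizability in place of
controllability.

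Several ingredients come from earlier work. The estimator and the
comparison of its state with the true inputs are from~\cite{shi}. The
Cayley--Hamilton theorem is used to eliminate the state
in~\cite{green,waarde,berberich}. Continuing a trajectory by one that
tends to zero is the behavioral view of stabilizability~\cite{polderman}.
Yu et al.~\cite{yu} describe the span of the data of an uncontrollable
system, and Lemma~\ref{lem:res} below could also be deduced from their
description. Our contribution is the direct argument.

Section~\ref{sect:2} fixes the setting, and Section~\ref{sect:3} proves
the only lemma needed. The cl-UIE and its stability are treated in
Section~\ref{sect:4}. Section~\ref{sect:5} tests the hypotheses on two
examples, and Section~\ref{sect:6} concludes.

\noindent\textbf{Notations}: $[a;b]$ stacks $a$ on top of $b$, and
$s_{i:j}:=[s_i;\dots;s_j]$. The null space of a matrix $M$ is $\Null(M)$,
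and $M^g:=\{X\mid MXM=M\}$ collects its generalized inverses. A square
matrix is Schur if all its eigenvalues have modulus less than one.
Identity and zero blocks $\mathbf{I}$, $\mathbf{0}$ take their sizes from
the context.

\section{PRELIMINARIES}\label{sect:2}
Consider the linear time-invariant system
\begin{equation}\label{eqn:sys}
    x_{t+1}=Ax_t+Bu_t\;,\qquad y_t=Cx_t+Du_t\;,
\end{equation}
with $x_t\in\R^{n}$, $u_t\in\R^{n_u}$ and $y_t\in\R^{n_y}$. A
\textit{trajectory} is an I/O sequence, finite or infinite, that
satisfies~\eqref{eqn:sys} for some state sequence. Time shifts and linear
combinations of trajectories of equal length are again trajectories. Put
$\mathcal{O}_\ell:=[C;CA;\dots;CA^{\ell-1}]$. The \textit{lag} is the
least $\ell$ for which $\mathcal{O}_\ell$ has rank $n$.

The system is \textit{stabilizable} if, from every state, some input
sequence gives $(x_t,u_t)\to0$. This holds if $A+BF$ is Schur for some
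$F$, by taking $u_t=Fx_t$. It also holds for every controllable system,
by steering the state to zero and then applying zero input.

\begin{definition}
For a sequence $s=\{s_i\}_{i=1}^T$, let
\[
    \Han_k(s):=\begin{bmatrix}
    s_{1:k}&s_{2:k+1}&\cdots&s_{T-k+1:T}\end{bmatrix}
\]
be its Hankel matrix of depth $k$. The sequence is \textit{persistently
exciting} of order $k$ if $\Han_k(s)$ has full row rank.
\end{definition}

Fix horizons $N,N_{est}\geq1$, where $N$ is the $N_{init}$ of~\cite{shi},
and put $L:=N+N_{est}$. The record $\{\ud,\yd\}$ is a trajectory of
length $T$. Its $L$-step segments are the columns of
\[
    W:=[\Han_L(\ud);\Han_L(\yd)]\;.
\]

\begin{assumption}\label{assum:PE}
The system is stabilizable, and $\ud$ is persistently exciting of order
$L+n$.
\end{assumption}

\subsection{Problem Statement and Inspiration}
Online, the system follows an arbitrary trajectory on the times
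$1-N,2-N,\dots$, which need not be bounded. For $t\geq0$, define
\begin{align*}
    v_t&:=u_{t-N+1:t}\;,\qquad d_t:=y_{t-N+1:t+N_{est}}\;,\\
    w_t&:=[u_{t-N+1:t+N_{est}};d_t]\;.
\end{align*}
We call the $L$-step trajectory $w_t$ the \textit{window} at time $t$. A
UIE computes an estimate $z_t$ of $v_t$ from the outputs by
\begin{equation}\label{eqn:UIE}
    z_{t+1}=A_{UIE}z_t+B_{UIE}d_t\;,\quad
    \hat{u}_t=[\mathbf{0}\;\mathbf{I}_{n_u}]z_t\;.
\end{equation}
It is \textbf{stable} if $\hat{u}_t-u_t\to0$ for every $z_0$ and every
online trajectory.

Since $v_t$, $d_t$ and $v_{t+1}$ are subvectors of $w_t$, the formula
\begin{equation}\label{eqn:R}
    Rw_t:=A_{UIE}v_t+B_{UIE}d_t-v_{t+1}
\end{equation}
defines a constant matrix $R$. The \textit{residual} $Rw_t$ is the error
made in one step that starts from the true inputs. The estimation error
$e_t:=z_t-v_t$ satisfies
\begin{equation}\label{eqn:err}
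    e_{t+1}=A_{UIE}e_t+Rw_t\;.
\end{equation}
The route taken in~\cite{shi} is to write every window as a combination
of the columns of $W$. Equation~\eqref{eqn:err} suggests asking for less:
when $A_{UIE}$ is Schur, it is enough that the residual tends to zero.

\section{FROM RECORDED TO ONLINE TRAJECTORIES}\label{sect:3}
The idea of this section is that the record can imitate any input for
$L+n$ steps, which is exactly the span of $n+1$ consecutive windows.

\begin{lemma}\label{lem:res}
Let Assumption~\ref{assum:PE} hold, and let $R$ be any matrix with
$RW=\mathbf{0}$. Then $r_t:=Rw_t\to0$ along every online trajectory.
\end{lemma}
\begin{proof}
Fix $t\geq0$ and consider the $L+n$ samples covered by
$w_t,\dots,w_{t+n}$. Since $\Han_{L+n}(\ud)$ has full row rank, some
linear combination of the $(L+n)$-step segments of the record has the
same input as these samples. Subtract this combination. Its windows are
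combinations of columns of $W$, so $r_t,\dots,r_{t+n}$ do not change.
What remains is a trajectory with zero input. If $\xi$ is its first
state, then
\[
    r_{t+j}=R\,[\mathbf{0};\mathcal{O}_L]\,A^j\xi\;,\qquad j=0,\dots,n\;.
\]
Write $\det(\lambda\mathbf{I}-A)=\lambda^n+\sum_{j<n}a_j\lambda^j$. The
Cayley--Hamilton theorem gives
\begin{equation}\label{eqn:rec}
    r_{t+n}+a_{n-1}r_{t+n-1}+\dots+a_0r_t=0\;.
\end{equation}

This holds for every $t\geq0$ and every trajectory, with the same
coefficients. Hence two trajectories that share $w_0,\dots,w_{n-1}$ share
the whole sequence $r$. Keep the initial state and the inputs before time
$n+N_{est}$, and use stabilizability to choose the later inputs so that
state and input tend to zero. The new trajectory has the same sequence
$r$, and its windows tend to zero. Thus $r_t\to0$.
\end{proof}

\section{DATA-DRIVEN cl-UIE}\label{sect:4}
By Lemma~\ref{lem:res}, the estimator only has to be checked on the
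record. We first recall its construction from~\cite{shi}. Four matrices
$H,H_u,\hat{H},H_y$ are formed from rows of $W$, in such a way that a
window $w_t=Wg$ has
\begin{equation}\label{eqn:rows}
\begin{aligned}
    Hg&=[v_t;d_t]\;, & H_ug&=u_{t+1}\;,\\
    \hat{H}g&=[v_t;u_{t+1};y_{t-N+1:t}]\;, & H_yg&=y_{t+1}\;.
\end{aligned}
\end{equation}
The null space condition of~\cite{shi} is
\begin{equation}\label{eqn:null}
    \Null(H)\subseteq\Null(H_u)\;.
\end{equation}

Choose $G_0,G\in H^g$ and $\hat{G}\in\hat{H}^g$, and let $S$ delete the
first $n_u$ entries of a vector. Define $\hat{A}_{UIE}$, $\hat{B}_{UIE}$
and $P(G)$ by
\begin{align*}
    \hat{A}_{UIE}z_t+\hat{B}_{UIE}d_t
        &:=\big[Sz_t;\;H_uG_0[z_t;d_t]\big]\;,\\
    P(G)[z_t;d_t]
        &:=\big[z_t;\;H_uG[z_t;d_t];\;y_{t-N+1:t}\big]\;.
\end{align*}
As $G_0$ varies, the first line runs through the set $\mathcal{U}_{op}$
of open-loop estimators in~\cite{shi}. For a gain
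$K\in\R^{Nn_u\times n_y}$, the cl-UIE is
\begin{equation}\label{eqn:cl}
\begin{aligned}
    z_{t+1}&=\hat{A}_{UIE}z_t+\hat{B}_{UIE}d_t
             +K(y_{t+1}-\hat{y}_{t+1})\;,\\
    \hat{y}_{t+1}&=H_y\hat{G}P(G)[z_t;d_t]\;.
\end{aligned}
\end{equation}
Because $y_{t+1}$ is part of $d_t$, this has the form~\eqref{eqn:UIE},
with\footnote{The gain is called $L$ in~\cite{shi}. We correct three
misprints there, following that paper's own derivation. The last block of
$H$ holds outputs, as in its~(5a). The identity in its~(21a) has size
$Nn_u$. The term $T_y$ in its~(21b) is multiplied by the gain.}
\begin{equation}\label{eqn:A}
    A_{UIE}=\hat{A}_{UIE}-KH_y\hat{G}P(G)
    [\mathbf{I}_{Nn_u};\mathbf{0}]\;.
\end{equation}

For controllable systems, the next statement is \cite[Theorem~1]{shi}.
Controllability and the bound on the lag are not repeated in that
theorem, but both appear in \cite[Section~II]{shi} and are used in its
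proof. Section~\ref{sect:5} shows that neither can simply be omitted.

\begin{theorem}[Stability of the cl-UIE]\label{thm:main}
Let Assumption~\ref{assum:PE} and condition~\eqref{eqn:null} hold, and
let $N$ be at least the lag. For any $G_0,G\in H^g$,
$\hat{G}\in\hat{H}^g$ and $K$ such that the matrix~\eqref{eqn:A} is
Schur, the cl-UIE~\eqref{eqn:cl} is stable.
\end{theorem}
\begin{proof}
If $\hat{H}g=0$, the first $N+1$ inputs and the first $N$ outputs of the
trajectory $Wg$ vanish. Its first state $\xi$ then satisfies
$\mathcal{O}_N\xi=0$, so $\xi=0$ and $H_yg=CA^N\xi=0$. Thus
$\Null(\hat{H})\subseteq\Null(H_y)$. For any $X\in M^g$, the columns of
$\mathbf{I}-XM$ lie in $\Null(M)$. The last inclusion
and~\eqref{eqn:null} therefore give
\begin{equation}\label{eqn:fit}
    H_uG_0H=H_uGH=H_u\;,\qquad H_y\hat{G}\hat{H}=H_y\;.
\end{equation}

Apply one step of~\eqref{eqn:cl} to a window $w_t=Wg$ with $z_t=v_t$, so
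that $[z_t;d_t]=Hg$. By~\eqref{eqn:rows} and~\eqref{eqn:fit}, the
open-loop part equals $[Sv_t;u_{t+1}]=v_{t+1}$. Likewise
$P(G)Hg=\hat{H}g$, so $\hat{y}_{t+1}=H_yg=y_{t+1}$ and the correction
vanishes. Since $g$ is arbitrary, the matrix $R$ in~\eqref{eqn:R}
satisfies $RW=\mathbf{0}$.

Lemma~\ref{lem:res} now gives $r_t=Rw_t\to0$ along every online
trajectory, and~\eqref{eqn:err} gives
\[
    e_t=A_{UIE}^te_0+\sum_{k=0}^{t-1}A_{UIE}^k\,r_{t-1-k}\;.
\]
As $A_{UIE}$ is Schur, $\sum_k\|A_{UIE}^k\|<\infty$. Hence $e_t\to0$ by
dominated convergence, and $\hat{u}_t-u_t$ is the last block of $e_t$.
\end{proof}

\begin{remark}\label{rem:exact}
For a controllable system, Lemma~\ref{lem:res} holds with $r_t=0$ for all
$t$. Indeed, every trajectory is then the tail of one that rests at zero
for $L+n$ steps and is next steered to the required state. The first $n$
residuals of this longer trajectory vanish, so all of them do
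by~\eqref{eqn:rec}. This recovers the exact formula $e_t=A_{UIE}^te_0$
of~\cite{shi}. It also shows that every row vector annihilating $W$
annihilates all $L$-step trajectories, which is the fundamental
lemma~\cite{willems}. Neither fact was used above.
\end{remark}

\begin{remark}\label{rem:op}
The choice $K=\mathbf{0}$ gives the open-loop UIE. The bound on the lag
is then unnecessary, since it only served to evaluate $\hat{y}_{t+1}$.
Moreover, $z_t=\hat{u}_{t-N+1:t}$ for $t\geq N-1$, so stability implies
$e_t\to0$. The difference $A_{UIE}^t(z_0-z_0')$ of any two runs then
tends to zero, and $A_{UIE}$ is Schur. Thus the equivalence in
\cite[Lemma~3]{shi} also holds under Assumption~\ref{assum:PE}
and~\eqref{eqn:null}.
\end{remark}

\section{EXAMPLES}\label{sect:5}
In both examples, $n_u=N=N_{est}=1$, $G_0=G$, and $\ud$ is persistently
exciting of order $2+n$. Condition~\eqref{eqn:null} holds because $H_u$
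equals a row of $H$.

\subsection{An Uncontrollable Mode}
Let $x_{t+1}=\alpha x_t$ and $y_t=x_t+u_t$, which has lag one, and let
the record start from the zero state. With $\Han_2(\ud)=[U_1;U_2]$, we
have $H=[U_1;U_1;U_2]$ and $H_u=U_2$. Take a right inverse $[g_1\;g_2]$
of $[U_1;U_2]$, and put $G=[g_1\;\mathbf{0}\;g_2]\in H^g$ and $K=0$. The
estimator is $z_{t+1}=y_{t+1}$, so $A_{UIE}=0$ and
\[
    \hat{u}_t-u_t=\alpha^tx_0\;,\qquad t\geq1\;.
\]
It is stable exactly when $|\alpha|<1$, so stabilizability cannot be
removed from Theorem~\ref{thm:main}. Here $W$ has rank two, while the
two-step trajectories form a space of dimension three. For $|\alpha|<1$,
the theorem thus applies although the conclusion of the fundamental lemma
is false.

\subsection{A Horizon Shorter than the Lag}
Let $y_t=[u_t;u_{t-2}]$ with state $x_t=[u_{t-1};u_{t-2}]$. This system
is controllable and has lag two. In each of $H$ and $\hat{H}$, the first
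row is repeated further down. We may therefore choose $G$ and $\hat{G}$
with zero first column, by padding a generalized inverse of the remaining
rows. Then $A_{UIE}=0$ for every $K$.

Since $H_uGH=H_u$, Remark~\ref{rem:exact} gives
\[
    H_uG[z_t;d_t]=H_uG[v_t;d_t]=u_{t+1}\;.
\]
Hence $\hat{y}_{t+1}$ is a linear function of $u_{t+1}$, $u_t$ and
$u_{t-2}$. Take $K=[0\;1]$, and let $u_t$ be one at the multiples of four
and zero elsewhere. Whenever $u_{t-1}=1$, we get $\hat{y}_{t+1}=0$ and
$\hat{u}_{t+1}-u_{t+1}=1$. The estimator is not stable, so the bound on
the lag cannot be removed either.

\section{CONCLUSIONS}\label{sect:6}
Under the hypotheses of Theorem~\ref{thm:main}, the residual of the
cl-UIE vanishes on the record and obeys the characteristic recurrence of
the system along every trajectory. These two facts prove the stability
theorem of~\cite{shi} without the fundamental lemma, and extend it from
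controllable to stabilizable systems.

\end{document}
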